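# EXACT RISK FORMULAE FOR PIECEWISE ANALYTIC DENSITIES WITH BRANCH POINTS

Claude

*Autonomous unpublished manuscript*

We study univariate densities that are analytic except at finitely many unknown points, where they may jump or branch. Branching is subject to a growth condition, which admits algebraic and logarithmic singularities and absolutely convergent series in arbitrary positive powers. For bounded densities with one-sided limits and analytic, decaying tails, a single estimator has mean integrated squared error (MISE) at most $\{S+o(1)\}\log n\log\log n/(\pi^2n)$. Here $S$ is the sum of the limits of the density on the branching sides of its singular points. We prove that both the rate and the constant are locally minimax. They do not involve the exponents, the domain of analyticity or the ordinary jumps. Under Kullback–Leibler loss we also admit zeros, poles and tails of power type. The minimax risk is then asymptotic to $\log n\log\log n/(2\pi^2n)$ for each branching side, whatever the density.

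*AMS subject classifications.* Primary 62G07; secondary 62G20, 41A25.

*Key words and phrases.* Adaptive estimation, analytic density, Blaschke product, branch point, Kullback–Leibler loss, mean integrated squared error, minimax constant.

## 1. Introduction

How much does a singularity at an unknown place add to the error of a density estimator? Hall and Patil (1995) showed that a thresholded wavelet estimator of order $r$, with sufficiently small bandwidth $h$, obeys

$$\text{MISE}\sim C_1(nh)^{-1}+C_2h^{2r},\tag{1.1}$$

with the same constants whether or not the density has finitely many jumps. The singularities are invisible in (1.1) because the smooth pieces already cost $n^{-2r/(2r+1)}$.

Most densities that arise in distribution theory are analytic between their singularities, so the smooth pieces cost only about $n^{-1}\log n$. Their singularities are typically branch points, such as the cusp of $\exp(-|x-\theta|^\alpha)$ or the endpoints of a beta density. In this paper we find the exact cost of a branch point whose position and exponents are unknown. It accounts for the whole of the leading term. For bounded densities satisfying the conditions of Section 2.2, the optimal counterpart of (1.1), in the local minimax sense, is

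$$\text{MISE}=\Big\{\sum f(\theta\pm)+o(1)\Big\}\frac{\log n\,\log\log n}{\pi^2n}.\tag{1.2}$$

The sum is over those sides of the singular points $\theta$ on which branching is allowed.

Exact minimax constants usually depend on a smoothness index, a radius or the width of a strip. Formula (1.2) has no such parameter. One estimator attains it without being told the number, positions or types of the singularities. Ordinary jumps make no contribution, so in that respect the phenomenon found by Hall and Patil persists.

Under Kullback–Leibler loss even the values $f(\theta\pm)$ disappear. If there are $N$ branching sides, which may now include zeros, poles and tails of power type, the minimax risk is asymptotic to

$$\frac N2\cdot\frac{\log n\,\log\log n}{\pi^2n}.\tag{1.3}$$

We also identify the source of the iterated logarithm. For local perturbations by series in $|x-\theta|^{1/m}$, with $m\to\infty$, the factor $\log\log n$ becomes $\log\min(m,\log n)$.

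Earlier work on singularities has mainly concerned finite smoothness. Van Eeden (1985) treated kernel estimators, and Hall, McKay and Turlach (1996) treated wavelet estimators with many jumps. Oudshoorn (1998) proved that finitely many jumps leave Pinsker's constant unchanged. For functions analytic in a strip, exact constants at the rate $n^{-1}\log n$ are known; see Ibragimov and Khas'minskii (1983), Golubev, Levit and Tsybakov (1996) and Schipper (1996). Ibragimov (2001) considered functions analytic near a compact interval. These analytic classes exclude real branch points.

The standard sieves for a branch point are piecewise polynomials of variable degree and rational functions. Their uniform error for $x^\alpha$ decreases only root-exponentially [DeVore and Scherer (1980), Stahl (2003)]. They therefore need of order $(\log n)^2$ parameters to reach accuracy $n^{-1/2}$.

We use instead rational functions of $\log|x-\theta|$, an idea introduced in numerical analysis by Nakatsukasa and Trefethen (2021). Our geometric spacing of nodes goes back to Newman (1964). Errors of the form $\exp(-ck/\log k)$, and the use of Blaschke products to obtain sharp exponents, also occur in the theory of composition operators [Li, Queffélec and Rodríguez-Piazza (2013), Queffélec and Seip (2015)]. To our knowledge neither the statistical rate nor the constants in (1.2) and (1.3) have been found before.

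Section 2 states the results and Section 3 proves them.

## 2. Main results

### 2.1. Summary

Section 2.2 defines the classes of densities and Section 2.3 constructs the estimators. Sections 2.4 and 2.5 treat MISE and Kullback–Leibler risk. Section 2.6 describes what happens when the class of singularities is made smaller or larger. Throughout, $X_1,\dots,X_n$ are independent with density $f$, $n\ge16$, and

$$L=\log n,\qquad \ell=\log\log n,\qquad r_n=L\ell/(\pi^2n).$$

### 2.2. Densities with branch points

A *chart* is one of the maps $x(t)=\theta\pm e^{-t}$ or $x(t)=\pm e^t$. Given a chart, put $F(t)=f\{x(t)\}$ and $g(t)=F(t)|x'(t)|$. Let $K\ge1$. We use three kinds of interval $I$.

(a) $I$ is *ordinary* if it is bounded and $f|_I$ extends holomorphically, with modulus at most $K$, to all complex points within $1/K$ of $I$.

(b) $I$ is a *branch interval* if $I=x((t_0,\infty))$ for some chart and some $t_0\in[1,K]$, and $F$ extends holomorphically to $\operatorname{Re}t>t_0-1$ with

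$$|F(t)|\le Ke^{K|t|}.\tag{2.1}$$

(c) $I$ is a *tail* if $I=x((t_0,\infty))$ with $x(t)=\pm e^t$ and $t_0\in[1,K]$, and $F$ extends holomorphically to all points within $1/K$ of $(t_0,\infty)$ with $|F(t)|\le Ke^{-\operatorname{Re}t}$.

Condition (2.1) says that $f$ can be continued indefinitely around the singular point, growing at most exponentially in the number of turns and polynomially in the reciprocal distance. Write $y=|x-\theta|$. For suitable $K$ the condition holds for every finite sum of terms $y^\alpha(\log y)^k u(y)$, with $k$ a nonnegative integer and $u$ analytic at 0. It therefore holds for algebraic functions, and for solutions of linear differential equations at regular singular points. It also holds for absolutely convergent series $\sum c_\lambda y^\lambda$ with arbitrary real $\lambda\ge0$.

In both of the following classes the line is partitioned, up to endpoints, into at most $K$ intervals whose finite endpoints lie in $[-K,K]$.

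The class $\mathcal F(K)$ consists of densities $f\le K$ for which each interval is ordinary, a bounded branch interval or a tail. We require that $f_I=\lim_{t\to\infty}F_I(t)$ exist on each branch interval $I$, and put

$$S(f)=\sum_I f_I .$$

Sums over $I$ always run over branch intervals. Examples, for suitable $K$, are the densities proportional to $\exp(-|x-\theta|^\alpha)$ and the bounded gamma, Weibull and beta densities.

The class $\mathcal G_N(K)$ consists of densities with $N$ branch intervals, on each of which

$$g(t_0)\ge1/K,\qquad |g'(t)|\le Kg(t),\qquad g(t)\le Ke^{-t/K}\qquad(t\ge t_0).\tag{2.2}$$

Every other interval is either ordinary with $f\ge1/K$, or one on which $f$ vanishes. Examples are all beta, $F$, Student and Pareto densities.

We regard the partition as part of the description of $f$. In particular, a side on which $f$ happens to be analytic may be declared a branch interval. The upper bounds hold for every admissible partition. The lower bounds refer to neighbourhoods in which branching is allowed on the declared intervals, and these we now define.

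Fix $f_0$ in either class, and on each branch interval put $s=t-t_0+1>1$. Let $\mathcal B$ be the space of functions $h$ that vanish off the branch intervals and satisfy

$$h=\sum_{\lambda\in\mathbb Q,\ \lambda>0}c_{I\lambda}e^{-\lambda s}\ \text{ on } I,\qquad \|h\|=\sum_{I}\sum_\lambda|c_{I\lambda}|<\infty .$$

At a finite singular point $e^{-\lambda s}$ is a multiple of $|x-\theta|^\lambda$. For $0<\rho\le\frac12$ put

$$\mathcal U(f_0,\rho)=\Big\{f_0(1+h):\ h\in\mathcal B,\ \|h\|\le\rho,\ \int f_0h=0\Big\}.$$

With the $\ell^1$ distance between coefficient arrays, this is a complete metric space. It is contained in $\mathcal F(2K)$ or $\mathcal G_N(2K)$, respectively, since $|h|\le\frac12$ for $\operatorname{Re}s>0$ and $|dh/ds|\le\frac12$ for $s\ge1$. In the first case $S(f)=S(f_0)$ throughout $\mathcal U(f_0,\rho)$, because $h\to0$ as $s\to\infty$. We write $\mathcal B_m$ and $\mathcal U_m(f_0,\rho)$ when the exponents are restricted to multiples of $1/m$.

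### 2.3. The estimators

For $2\le a<b$ and integers $\Lambda\ge2$, $q\ge1$, let $s_j$ run through the numbers $e^{j/q}$, $j\in\mathbb Z$, that lie in $[a/(2\Lambda),b\Lambda]$. Define a space of functions of $t\in[a,b]$ by

$$V(a,b,\Lambda,q)=\operatorname{span}_j\{(t-a/2+s_j)^{-1}\}.\tag{2.3}$$

Its dimension is at most $q\log(2\Lambda^2b/a)+1$.

Put $A=\lceil\ell^{1/10}\rceil+1$. The *grid* consists of the multiples of $n^{-A}$ in $[-n,n]$. A *cell* is specified by:

- the identity map or a chart, with $\theta$ in the grid;
- a parameter interval $J$ with endpoints in the grid;
- a space $V$ of functions on $J$.

The space $V$ consists of the polynomials of degree at most $k$, or of the piecewise polynomials of degree at most $k$ with breaks at the integers, or is given by (2.3) with $J=[a,b]$. Here $k,\Lambda,q\le n$. We regard members of $V$ as functions of $x$ on the image of $J$. A *design* is a family of at most $A$ cells with nonoverlapping images. There are at most $n^{CA^2}$ designs, where $C$ is absolute.

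Split the sample into parts of sizes $n_1=n-n_2$ and $n_2=\lceil n/A\rceil$, with empirical measures $P_1$ and $P_2$.

*The estimator $\hat f$.* For each design form $\sum_kP_1(e_k)e_k$, where $(e_k)$ is an orthonormal basis in $L^2(dx)$ of the direct sum of its spaces. Clip the values of this function to $[0,A]$. Among the resulting candidates $p$, let $\hat f$ minimize $\int p^2-2P_2(p)$.

*The estimator $\tilde f$.* Each cell now also carries a weight and a tolerance. Divide $J$ into $\lceil L\rceil$ parts of equal length $\Delta$. A *weight* $w$ is constant on each part, with $\log w\in\Delta\mathbb Z\cap[-n,n]$ and with neighbouring values of $\log w$ differing by at most $A\Delta$. A *tolerance* is a number $\kappa\in\{\Delta,\dots,A\Delta\}$. There are at most $A(2n/\Delta+1)(2A+1)^{\lceil L\rceil}$ choices per cell, so the number of designs is still at most $n^{CA^2}$.

On each cell take an orthonormal basis $(e_k)$ of $V$ in $L^2(dx/w)$, and clip

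$$\sum_kP_1(e_k/w)\,e_k\tag{2.4}$$

to $[e^{-\kappa}w,e^\kappa w]$. Off the cells use $n^{-2}c(x)$, where $c$ is the standard Cauchy density. Normalize the result to obtain a candidate density. Give the candidates the uniform prior. Then $\tilde f$ is the average of the predictive densities based on the first $0,1,\dots,n_2$ observations of the second sample.

Neither estimator depends on $K$ or on any feature of $f$. We make no claim of computational efficiency.

### 2.4. Mean integrated squared error

Write $M_n(\check f,f)=E_f\int(\check f-f)^2$.

**THEOREM 2.1.** *Let $K\ge1$, $f_0\in\mathcal F(K)$ and $0<\rho\le\frac12$.*

(i) *Uniformly in $f\in\mathcal F(K)$,*

$$M_n(\hat f,f)\le\Big\{\sum_I\sup_{t\ge\ell-1}F_I(t)+o(1)\Big\}r_n .$$

*In particular $M_n(\hat f,f)\le\{S(f)+o(1)\}r_n$ for each fixed $f\in\mathcal F(K)$.*

(ii) *There is a probability measure $\Pi$ on $\mathcal U(f_0,\rho)$, not depending on $n$, such that*

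$$\inf_{\check f}\int M_n(\check f,f)\,\Pi(df)\ge\{S(f_0)-o(1)\}r_n,$$

*the infimum being over all estimators. Moreover $M_n(\hat f,f)/r_n\to S(f)$ in $L^1(\Pi)$.*

(iii) *For every sequence of estimators $\check f$, we have $\limsup M_n(\check f,f)/r_n\ge S(f)$ for all $f$ outside a meagre subset of $\mathcal U(f_0,\rho)$.*

**REMARK 2.1** (Local minimax form). By (i) and (ii), both the minimax MISE over $\mathcal U(f_0,\rho)$ and the maximum MISE of $\hat f$ lie between $\{S(f_0)-o(1)\}r_n$ and $\{(1+\rho)S(f_0)+o(1)\}r_n$. Letting $\rho\downarrow0$ gives (1.2). The competing estimators may know $f_0$, and hence the positions of all singularities. That knowledge is worth nothing to first order. If $S(f_0)=0$, the theorem says only that the MISE is $o(r_n)$.

**REMARK 2.2** (Fixed densities). Hall and Patil (1995) work with a fixed density. Parts (ii) and (iii) show that (1.2) is also relevant from that viewpoint, since the difficult densities need not change with $n$. No lower bound can hold at every density, as an estimator may be tailored to any one of them.

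**REMARK 2.3** (Intuition). The following is only a guide to the proof. The variable $u=\log t=\log\log(1/|x-\theta|)$ turns the half-plane of (2.1) into a strip of half-width $\pi/2$. To resolve a function analytic in that strip to accuracy $n^{-1/2}$ takes $L/\pi^2$ coefficients per unit length. Observations approach $\theta$ to within a power of $1/n$, so $u$ ranges over an interval of length about $\ell$. Each coefficient has variance about $f(\theta\pm)/n$.

A multiresolution scheme treats separately each of the roughly $\log n$ octaves around $\theta$. The gain comes from grouping the octaves themselves into octaves.

### 2.5. Zeros, poles and heavy tails

For an estimator $\check f$ that is a density, write $D_n(\check f,f)=E_f\int f\log(f/\check f)$.

**THEOREM 2.2.** *Let $K\ge1$, $N\ge1$, $f_0\in\mathcal G_N(K)$ and $0<\rho\le\frac12$.*

(i) *Uniformly in $f\in\mathcal G_N(K)$, $D_n(\tilde f,f)\le\{N/2+o(1)\}r_n$.*

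(ii) *Parts* (ii) *and* (iii) *of Theorem 2.1 hold with $M_n$, $\hat f$ and $S$ replaced by $D_n$, $\tilde f$ and $N/2$.*

*Consequently, for $\mathcal C=\mathcal U(f_0,\rho)$ and for $\mathcal C=\mathcal G_N(2K)$,*

$$\inf_{\check f}\sup_{f\in\mathcal C}D_n(\check f,f)\sim\sup_{f\in\mathcal C}D_n(\tilde f,f)\sim\frac{N\log n\,\log\log n}{2\pi^2n}.$$

Thus an arbitrarily small neighbourhood of one density is, to first order, as difficult as the whole class.

### 2.6. Smaller and larger classes of singularities

We first bound the order of branching.

**THEOREM 2.3.** *Let $m=m_n\to\infty$ be integers. If $f_0\in\mathcal F(K)$, then*

$$\inf_{\check f}\sup_{f\in\mathcal U_m(f_0,1/L)}M_n(\check f,f)=\{S(f_0)+o(1)\}\frac{\log n\,\log\min(m,\log n)}{\pi^2n}.$$

*If $f_0\in\mathcal G_N(K)$, the same holds with $D_n$ and $N/2$ in place of $M_n$ and $S(f_0)$.*

Series in $|x-\theta|^{1/m}$ with $m$ of order $\log n$ therefore already incur the full cost. In the other direction, the power of $|t|$ in (2.1) cannot be raised.

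**PROPOSITION 2.1.** *Let $\gamma>1$ and $K\ge6$, and replace $|t|$ by $|t|^\gamma$ in* (2.1). *There is $c_\gamma>0$ such that, for large $n$, the minimax MISE over $\mathcal F(K)$ and the minimax Kullback–Leibler risk over $\mathcal G_1(K)$ are both at least $c_\gamma n^{-1}(\log n)^{2-1/\gamma}$.*

## 3. Proofs of Theorems 2.1–2.3 and Proposition 2.1

Constants $C,C_1,\dots$ may depend on $K$ and on other quantities held fixed, but not on $n$. We use Bernstein's theorem on polynomial approximation [Trefethen (2013), Theorem 8.2] in the following form.

(P) *Suppose $F$ is holomorphic and bounded by $M$ within distance $\delta|J|$ of an interval $J$. Then its Chebyshev expansion on $J$, truncated at degree $k$, has uniform error at most $C_\delta Me^{-c_\delta k}$, where $c_\delta>0$. The truncation is linear in $F$.*

**PROOF OF THEOREMS 2.1 AND 2.2.** Steps 1–4 give the upper bounds and Steps 5–7 the lower bounds.

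*Step 1. Approximation by the spaces* (2.3).

**LEMMA 3.1.** *Given $\varepsilon>0$, the following holds for all sufficiently large $\Lambda$ and $q$, and all $2\le a<b$. Let $F$ be holomorphic near the half-disc $\{\operatorname{Re}t\ge a/2,\ |t-a/2|\le b\Lambda^2\}$, bounded on it by $M$, and real on the real axis. Then some $v\in V(a,b,\Lambda,q)$ satisfies*

$$\sup_{[a,b]}|F-v|\le Mb\Lambda^2\exp\{-(1-\varepsilon)\pi^2q/2\}.$$

*Proof.* Use the variable $z=t-a/2$, so that the points of interest lie in $[a/2,b]$. Put $B(z)=\prod_j(z-s_j)/(z+s_j)$. Integrating around the half-disc gives

$$F(z)-\sum_j\frac{F(s_j)B(z)}{B'(s_j)(z-s_j)}=\frac{B(z)}{2\pi i}\oint\frac{F(\zeta)\,d\zeta}{B(\zeta)(\zeta-z)}.\tag{3.1}$$

The sum is a real rational function that vanishes at infinity and has at most simple poles at the points $-s_j$. It therefore belongs to $V(a,b,\Lambda,q)$.

The contour has length at most $2\pi b\Lambda^2$ and is at distance at least 1 from $z$. On its diameter $|B|=1$. On its arc $s_j/|\zeta|\le\frac12$. Since $\sum s_j\le2qb\Lambda$, we have there

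$$-\log|B(\zeta)|\le3\sum_js_j/|\zeta|\le6q/\Lambda .$$

Next let $\varphi(u)=\log\coth(u/2)$ for $u>0$. This function is positive and decreasing, and

$$\int_0^\infty\varphi=2\sum_{k\text{ odd}}k^{-2}=\pi^2/4 .$$

For $z\in[a/2,b]$, every number $e^{j/q}$ in $[z/\Lambda,z\Lambda]$ is a node. On the logarithmic scale, the $k$th node on either side of $z$ is within $k/q$ of $z$. Hence

$$-\log|B(z)|=\sum_j\varphi(|\log z-\log s_j|)\ge2\sum_{1\le k\le q\log\Lambda}\varphi(k/q)\ge2q\int_{1/q}^{\log\Lambda}\varphi .$$

Substituting these bounds in (3.1) proves the lemma. □

*Step 2. A good design.* Fix $\varepsilon\in(0,\frac13)$, a corresponding $\Lambda$, and a large constant $C_1$. Let $f$ belong to $\mathcal F(K)$ or $\mathcal G_N(K)$. All estimates in Steps 2–4 are uniform in $f$.

On a branch interval put

$$a=\lceil\ell\rceil,\qquad b=\lceil L/\ell\rceil,\qquad q=\lceil(1+3\varepsilon)L/\pi^2\rceil .$$

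Call the cell with $J=[a,b]$ and $V=V(a,b,\Lambda,q)$ *principal*. By (2.1), Lemma 3.1 applies for large $n$ with $M=e^{O(b)}=n^{o(1)}$. Since $(1-\varepsilon)(1+3\varepsilon)\ge1+\varepsilon$, a principal cell has

$$\dim V\le\{1+3\varepsilon+o(1)\}L\ell/\pi^2,\qquad \inf_{v\in V}\sup|f-v|\le n^{-(1+\varepsilon)/2+o(1)}.\tag{3.2}$$

Divide $[t_0,a]$ and $[b,2KL]$ into $O(\log\ell)$ intervals $[u,u']$ with $u'\le2u$. Because $u-t_0+1\ge u/K$, the function $F$ is holomorphic within $u/(2K)$ of $[u,u']$, and it is bounded there by $n^C$. By (P), polynomials of degree $O(L)$ approximate it on $[u,u']$ to within $n^{-C_1}$.

The same accuracy is obtained on an ordinary interval with one polynomial of degree $O(L)$. On a tail it is obtained for $t\le2KL$ with piecewise polynomials of degree $O(L)$. For $\mathcal G_N(K)$ we place no cells where $f$ vanishes. There are $O(\log\ell)=o(A)$ cells in all. Those that are neither principal nor in a tail have total dimension $O(L\log\ell)$.

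We now move the parameters to the grid. Shrink each nonprincipal parameter interval by between $n^{-3}$ and $2n^{-3}$ at each end, so that its endpoints are grid points, and discard it if nothing remains. Replace each $\theta$ by the nearest grid point. For $t\le2KL$ this changes the true coordinate of $x(t)$ by at most $n^{C-A}$. By Cauchy's estimate for $F'$, it changes $f\{x(t)\}$ by at most $n^{C-A}$ as well.

Since $A\to\infty$, the cells stay inside the intervals of the partition and (3.2) remains valid. The other approximation errors are at most $2n^{-C_1}$.

Let $Q$ be the set not covered by cells. Apart from a set where $f=0$, it consists of $O(\log\ell)$ gaps of parameter length $O(n^{-3})$ and of points with $t\ge2KL-1$. Therefore

$$\int_Qf^2=O(n^{-2})\quad\text{on }\mathcal F(K),\qquad \int_Qf\log^+(n^2f/c)=O(Ln^{-2})\quad\text{on }\mathcal G_N(K).\tag{3.3}$$

For the second bound we used $g(t)\le Ke^{-t/K}$ and $\log^+(f/c)\le C(1+t)$ on branch intervals.

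*Step 3. Upper bound for MISE.* Let $p_0$ be the candidate from the design of Step 2. Once $A\ge K$, clipping does not increase its error. By (3.2) and (3.3), the integrated squared bias of the projection is $o(n^{-1})$ if $C_1$ is large enough.

A cell contributes at most $n_1^{-1}\dim V\sup f$ to the integrated variance, the supremum being over the cell. In a tail we apply this bound to each unit interval of $t$, and obtain a total of $O(n^{-1}L\sum_je^{-j})$. Since $n_1\sim n$ and $L\log\ell=o(L\ell)$,

$$E\int(p_0-f)^2\le\Big\{(1+3\varepsilon)\sum_I\sup_{t\ge\ell-1}F_I(t)+o(1)\Big\}r_n .\tag{3.4}$$

The selection step is a standard hold-out argument [compare Wegkamp (1999)]. Condition on the first sample. Let $\nu\le n^{CA^2}$ be the number of candidates, put $R(p)=\int(p-f)^2$, and let $p_*$ minimize $R$ over the candidates. By the definition of $\hat f$,

$$R(\hat f)\le R(p_*)+2(P_2-P_f)(\hat f-p_*).$$

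For each candidate $p$, the variable $2(p-p_*)(X)$ is bounded by $2A$ and has variance at most $16AR(p)$. Bernstein's inequality shows that, with probability at least $1-e^{-y}$,

$$2(P_2-P_f)(p-p_*)\le A^{-1}R(p)+CA^2(y+\log\nu)/n_2\qquad\text{for all }p .$$

Integrating over $y$, and then over the first sample, we get

$$(1-A^{-1})M_n(\hat f,f)\le ER(p_0)+O(A^5L/n).$$

The remainder is $O(\ell^{1/2}L/n)=o(r_n)$. The estimator does not depend on $\varepsilon$, so (3.4) proves Theorem 2.1(i).

*Step 4. Upper bound for Kullback–Leibler risk.* Put $\phi(u,v)=u\log(u/v)-u+v$. By Taylor's theorem,

$$\frac{(u-v)^2}{2\max(u,v)}\le\phi(u,v)\le\frac{(u-v)^2}{2\min(u,v)}.\tag{3.5}$$

If $p$ is positive and integrable, the divergence from $f$ to $p/\int p$ is at most $\int\phi(f,p)$, because $\log y\le y-1$.

On each cell of Step 2, $\log f$ is a Lipschitz function of the parameter, with constant depending only on $K$. This follows from (2.2) on branch intervals and from Cauchy's estimate on ordinary intervals. Also $|\log f|\le C(1+|t|)$. Rounding $\log f$ on each part of $J$ therefore gives, for large $n$, an admissible weight and tolerance with

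$$|\log(w/f)|\le\kappa=C_2\Delta .$$

Here $\kappa=O(1/\ell)$ on principal cells and $\kappa=O(1)$ on the others.

The mean of (2.4) is the projection of $f$ on $V$ in $L^2(dx/w)$. Its integrated variance in that norm is at most $e^\kappa\dim V/n_1$. Clipping reduces the error. By (3.5), the clipped function $p$ satisfies

$$E\int_{\rm cell}\phi(f,p)\le\frac{e^\kappa}2\Big\{\inf_{v\in V}\int_{\rm cell}\frac{(f-v)^2}w+\frac{e^\kappa\dim V}{n_1}\Big\}.\tag{3.6}$$

The integral of $1/w$ is $e^{O(b)}=n^{o(1)}$ over a principal cell. Over any other cell it is at most $n^C$, with $C$ independent of $C_1$. So the bias terms in (3.6) total $o(n^{-1})$ for large $C_1$. By (3.3), the set $Q$ contributes $O(Ln^{-2})$. It follows that one candidate has expected divergence at most $\{(1+3\varepsilon)N/2+o(1)\}r_n$.

The estimator $\tilde f$ is the progressive mixture of the candidates [Barron (1987), Yang (2000), Catoni (2004)]. Conditionally on the first sample, convexity and the chain rule give

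$$E\,\mathrm{KL}(f,\tilde f)\le\frac1{n_2+1}\mathrm{KL}\Big(f^{\otimes(n_2+1)},\frac1\nu\sum_pp^{\otimes(n_2+1)}\Big)\le\min_p\mathrm{KL}(f,p)+\frac{\log\nu}{n_2+1}.$$

The last term is $O(A^3L/n)=o(r_n)$. This proves Theorem 2.2(i).

*Step 5. A large space of perturbations.* Let $m=m_n\to\infty$, and now put

$$b=\min(m,L/\ell),\qquad d_n=L\log b/\pi^2 .$$

Call a branch interval of $f_0$ *active* if $f_0\in\mathcal G_N(K)$, or if $f_0\in\mathcal F(K)$ and its limit on that interval is positive. On an active interval, the function $g$ associated with $f_0$ is at least $e^{-Cs}$ for $s\ge s_0$, where $s_0\ge1$ is fixed.

**LEMMA 3.2.** *There is a sequence $\tau_n\to\infty$ with the following property. For each active $I$ and all large $n$, there is a subspace $W_I\subset\mathcal B_m$ of functions supported in $I$ such that $\dim W_I\ge\{1-o(1)\}d_n$, $\dim W_I=O(d_n)$, and every $h\in W_I$ satisfies*

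$$\int f_0h=0,\qquad \|h\|\le n^{1/2}L^{-6}\Big(\int f_0h^2\Big)^{1/2},\qquad \sup_{1\le s\le\tau_n}|h|\le\|h\|/n .\tag{3.7}$$

*Proof.* Put $y(s)=m\{1-e^{-(s+1)/m}\}$. For real $\xi$ the binomial series gives

$$e^{-s/m}y(s)^{-1-i\xi}=m^{-1-i\xi}\sum_{k\ge0}\Big\{\prod_{j=1}^k\Big(1+\frac{i\xi}j\Big)\Big\}e^{-k/m}e^{-(k+1)s/m}.$$

By Euler's product, $\prod_{j\ge1}(1+\xi^2/j^2)=\sinh(\pi\xi)/(\pi\xi)\le e^{\pi|\xi|}$. The moduli of the coefficients of this series therefore sum to at most

$$\frac{e^{\pi|\xi|/2}}{m(1-e^{-1/m})}\le2e^{\pi|\xi|/2}.\tag{3.8}$$

As $s$ runs over $[s_0,b]$, the variable $u=\log y(s)$ runs over an interval $[u_0,u_0+T]$ with $T=\log b+O(1)$. Fix $\varepsilon\in(0,1)$ and define, on all of $I$,

$$h_k=e^{-s/m}y(s)^{-1}\cos\{\pi k(u-u_0)/T\},\qquad 0\le k\le(1-\varepsilon)LT/\pi^2 .$$

The frequencies are at most $(1-\varepsilon)L/\pi$. By (3.8), $h_k\in\mathcal B_m$ and $\|h_k\|\le2n^{(1-\varepsilon)/2}$.

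On $[s_0,b]$ we have $g\ge e^{-Cb}=n^{-o(1)}$, $e^{-s/m}\ge e^{-1}$, $y\le b+1$ and $ds/du\ge1$. Orthogonality of the cosines in $u$ then yields

$$\int f_0\Big(\sum_k a_kh_k\Big)^2\ge n^{-o(1)}\sum_k a_k^2 .$$

Thus the $h_k$ are linearly independent, and on their span

$$\|h\|\le n^{(1-\varepsilon)/2+o(1)}\Big(\int f_0h^2\Big)^{1/2}.$$

This gives the second condition in (3.7) for large $n$.

The first condition costs one dimension. For the third, fix $\tau>1$. Every $h$ is holomorphic and bounded by $\|h\|$ in $\operatorname{Re}s>0$. By (P), requiring its first $O(L)$ Chebyshev coefficients on $[1,\tau]$ to vanish ensures that $|h|\le\|h\|/n$ there. This costs $O(L)=o(d_n)$ dimensions.

For fixed $\varepsilon$ and $\tau$, a space of dimension $\{1-\varepsilon+o(1)\}d_n$ remains. Let $\varepsilon\to0$ and $\tau\to\infty$ sufficiently slowly. □

*Step 6. A Bayes bound.* Let $W$ be the direct sum of the $W_I$, with a basis $(\eta_k)$ orthonormal in $L^2(f_0\,dx)$. Put $\omega=Ln^{-1/2}$. Let the $a_k$ be independent with density $\omega^{-1}\cos^2\{\pi a/(2\omega)\}$ on $[-\omega,\omega]$, and define

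$$H_n=\sum_ka_k\eta_k .$$

For large $n$ we have $\dim W\le L^2$, so (3.7) gives $\|H_n\|\le L^{-2}$.

Let $f\in\mathcal U(f_0,\frac12)$ be arbitrary, and put $f_a=f+f_0H_n$. This is a density, and $|f_a-f|\le2L^{-2}f$. Consider any estimator $\check f$ based on $n'\in[n,2n]$ observations from $f_a$. Below, $E$ includes the average over $a$. The $o(1)$ terms are uniform in $f$, $n'$ and $\check f$, and ratios are integrated over $\{f_0>0\}$.

The prior density of each $a_k$ has Fisher information $\pi^2/\omega^2=o(n)$. Apply the van Trees inequality [Gill and Levit (1995)] to the linear function $a\mapsto f_a(x)$, in the direction of a nonzero $h\in W$. It gives

$$E\{\check f(x)-f_a(x)\}^2\ge\frac{f_0(x)^2h(x)^2}{n'E\int f_0^2h^2/f_a+\pi^2\omega^{-2}\int f_0h^2}\ge\frac{1-o(1)}{n'}\cdot\frac{f_0(x)^2h(x)^2}{\int f_0^2h^2/f}.$$

Let $(e_k)$ be an orthonormal basis of $f_0W$ in $L^2(dx/f)$, each member supported in one branch interval. Maximizing over $h$, separately for each $x$, we obtain

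$$E\{\check f(x)-f_a(x)\}^2\ge\frac{1-o(1)}{n'}\sum_ke_k(x)^2 .\tag{3.9}$$

By (3.7), the probability measure $e_k^2\,dx/f$ gives mass $o(1)$ to $\{s\le\tau_n\}$, uniformly in $k$. Integrating (3.9) shows that, for $f_0\in\mathcal F(K)$,

$$E\,M_{n'}(\check f,f+f_0H_n)\ge\{1-o(1)\}\frac{d_n}{n'}\sum_I\inf_{I\cap\{s\ge\tau_n\}}f .\tag{3.10}$$

Inactive intervals contribute zero to this sum.

For Kullback–Leibler loss, clip $\check f$ to $[(1-2L^{-2})f,(1+2L^{-2})f]$. This does not increase the nonnegative integrand $\phi(f_a,\check f)$. Apply the lower bound in (3.5), and integrate (3.9) for the clipped estimator against $dx/f$. For $f_0\in\mathcal G_N(K)$ this gives

$$E\,D_{n'}(\check f,f+f_0H_n)\ge\{1-o(1)\}\frac{Nd_n}{2n'} .\tag{3.11}$$

*Step 7. Conclusion.* Take $m=\lceil L\rceil$, so that $d_n/n'\sim r_{n'}$. We argue for MISE. The argument for $D_n$ is the same, with (3.11) in place of (3.10).

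Take the $H_{2^j}$ to be independent, and let $\Pi$ be the law of

$$f_0\Big(1+\sum_{j\ge j_0}H_{2^j}\Big).$$

Since $\|H_{2^j}\|\le(j\log2)^{-2}$, this law is carried by $\mathcal U(f_0,\rho)$ when $j_0$ is large. Given a sample size $n'\in[2^j,2^{j+1})$, condition on all terms except $H_{2^j}$ and apply (3.10). For every realization of the series, the sum of infima in (3.10) tends to $S(f_0)$ as $j\to\infty$. Fatou's lemma now proves the Bayes bound in Theorem 2.1(ii).

Put $Y_n(f)=M_n(\hat f,f)/r_n$. By part (i), $Y_n$ is uniformly bounded on $\mathcal U(f_0,\rho)$ for large $n$, and $\limsup Y_n\le S(f_0)$ pointwise. Hence $\int\{Y_n-S(f_0)\}^+d\Pi\to0$. Together with the Bayes bound, this gives $\int|Y_n-S(f_0)|\,d\Pi\to0$.

For part (iii), fix $\beta<S(f_0)$ and $n_0$, and consider

$$\{f\in\mathcal U(f_0,\rho):\ M_n(\check f,f)\le\beta r_n\text{ for all }n\ge n_0\}.$$

This set is closed, since the risk is lower semicontinuous in $f$ by Fatou's lemma. If it had an interior point, it would contain a ball about some $f=f_0(1+h)$ with $\|h\|<\rho$. For large $n$ that ball contains every value of $f+f_0H_n$, contradicting (3.10). So the set is nowhere dense. The union over $n_0$ and rational $\beta<S(f_0)$ is meagre, which proves (iii).

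The last assertion of Theorem 2.2 follows from its part (i), applied with $2K$, and from the Bayes bound. □

**PROOF OF THEOREM 2.3.** In Step 5 we have $\log b\sim\log\min(m,L)$. Also $f_0(1+H_n)\in\mathcal U_m(f_0,1/L)$. The lower bounds are therefore (3.10) and (3.11) with $f=f_0$ and $n'=n$.

When $m\ge L$, the upper bounds follow from Theorems 2.1(i) and 2.2(i). Suppose then that $m<L$. The estimator may depend on $f_0$ and $m$, and we take it equal to $f_0$ off the branch intervals. Fix $\varepsilon$, $\Lambda$ and $q$ as in Step 2, and fix $a\ge2$. On each branch interval, approximate $1+h$ in three ranges of $s$.

- On $[1,a]$, polynomials of degree $O(L)$ give error at most $n^{-1}$, by (P).
- On $[a,m]$, the space $V(a,m,\Lambda,q)$ gives error $n^{-(1+\varepsilon)/2+o(1)}$, by Lemma 3.1 with $M=2$. Its dimension is at most $(1+3\varepsilon)L\log m/\pi^2+O(L)$.
- On $[m,\infty)$, the span of $e^{-ks/m}$, $0\le k\le L$, gives error at most $n^{-1}$, by truncation of the series.

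Multiply these spaces by $f_0$, and use (2.4) with $w=f_0$ and the whole sample. Clip the result to $[(1-1/L)f_0,(1+1/L)f_0]$. In each range the resulting function $p$ satisfies

$$E\int(p-f)^2/f_0\le(1+1/L)\,n^{-1}\dim V+o(n^{-1}).$$

The first and third ranges contribute $O(L/n)$, which is negligible because $m\to\infty$. For MISE, multiply by the supremum of $f_0$ over the range, and let $n\to\infty$, then $a\to\infty$ and $\varepsilon\to0$. For Kullback–Leibler loss, apply (3.5), normalize, and let $\varepsilon\to0$. □

**PROOF OF PROPOSITION 2.1.** Let $f_0$ be uniform on $(0,1)$, with the single branch interval $(0,e^{-1})$ and the chart $x=e^{-t}$. Put $T=L/24$ and $\Omega=(L/8)^{1-1/\gamma}$. On the branch interval consider

$$h(t)=e^{-t}\sum_{0\le k\le\Omega T/\pi}c_k\cos\{\pi k(t-1)/T\}.$$

Since $\Omega|t|\le|t|^\gamma+L/8$, we have

$$|h(t)|\le n^{1/8}e^{|t|^\gamma}\sum|c_k|\qquad(\operatorname{Re}t>0).$$

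For real $t\ge1$ we have $|h|+|h'|\le(2+\Omega)\sum|c_k|$. Orthogonality on $[1,1+T]$ gives $\int f_0h^2\ge n^{-1/8}\sum c_k^2$ for large $n$.

Let $W$ be the subspace on which $\int f_0h=0$, and define $H_n$ from $W$ as in Step 6. Its coefficients satisfy $\sum|c_k|\le n^{-7/16+o(1)}$. So for large $n$ every value of $f_0(1+H_n)$ belongs to both modified classes, and $\sup|H_n|\le L^{-2}$ on the real line.

The derivation of (3.9) now applies with $f=f_0$. It bounds the two minimax risks below by $\{1-o(1)\}n^{-1}\dim W$ and half of that, respectively. Finally, $\dim W\sim\Omega T/\pi$, which is a positive multiple of $L^{2-1/\gamma}$. □
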